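# Limits of Bandwidth Tuning in Transient Stability of Grid-Following Inverters Near the Power Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**—Grid-following inverters in weak grids must withstand both phase jumps and input power steps. A relatively fast phase-locked loop (PLL) helps against the first, and a relatively fast DC-link voltage control (DVC) helps against the second. This paper proves that, sufficiently close to the static power limit, no intermediate bandwidth setting serves both.

The result concerns the unreduced fifth-order model including terminal voltage control (TVC). It assumes a sufficiently overdamped PLL with bandwidth at most half the grid frequency, and a voltage reference of at least 0.8 pu. Ride-through means that the PLL angle stays within a fixed threshold below 90°. Let the power headroom $\mu$ be small, both absolutely and relative to the square of the normalized DVC integral gain. Then every such tuning fails under a power step of $10\mu$, or under a phase jump of ten times the angle between the stable and unstable equilibria. Both disturbances vanish with $\mu$.

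For a third-order core model with critically damped DVC and small $\mu$, both margins are determined up to constant factors at every PLL-to-DVC bandwidth ratio. A phase jump of fixed size requires a ratio of order at least $\mu^{-3/4}$. In the same model, a tuning with reduced DVC integral gain is constructed that escapes the trade-off.

**Index Terms**—Grid-following inverter, transient stability, phase-locked loop, DC-link voltage control, fundamental limitation.

## I. Introduction

Renewable plants are increasingly connected through weak networks, where their inverters operate near the largest power that the line can carry [1]. Most are grid-following (GFL) inverters synchronized by a PLL. Their transient stability is usually improved by retuning the outer control loops, so it matters how much retuning can achieve.

The isolated PLL has been analyzed by phase portraits and Lyapunov functions [2], [3]. For interacting loops, small-signal limitations caused by right-half-plane zeros are known [4], and Bode-type integrals constrain the shape of a successful recovery [5]. Nested Lyapunov functions give sufficient conditions on time-scale separation [6]. Sum-of-squares programming gives inner estimates of the region of attraction (ROA) for given gains, and has been applied to the model studied here [7]. These results do not identify disturbances that no bandwidth setting can survive.

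The closest work is that of Zhang, Gu, Zhu, Li, Chiang and Green [8]. Their bandwidth separation method reduces the PLL–DVC–TVC model to subsystems of order at most two, and simulations support the reduction at bandwidth ratios of 7–8. They find, and confirm experimentally, that phase jumps favor a fast PLL while power steps favor a fast DVC. The method describes only widely separated bandwidths. It leaves open whether an intermediate setting retains part of both benefits, and how large a separation is needed.

This paper answers both questions near the power limit, using a *test-function method* that requires no separation. Theorem 1 shows that, in the full model under assumptions (2), the two tolerances cannot both exceed ten times their static margins at small headroom. Theorem 2 gives matching upper and lower bounds for a third-order core model at every bandwidth ratio. Theorem 3 shows that, in this core model, the obstruction is removed by lowering the DVC integral gain, and that the condition on this gain in Theorem 1 has the correct order.

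## II. The Proposed Test-Function Method

### A. Modelling of a GFL inverter

The model is the full-order ODE of [8, Eq. (4)], with ideal current control, a lossless line and no limiters. With $U_g=1$ pu, it reads

$$\dot\delta=av+x,\qquad \dot x=\beta av,\qquad v=i-\sin\delta+\ell i\dot\delta, \tag{1a}$$

$$\dot E=P-i\cos\delta-q\sin\delta,\qquad \frac{di}{dt}=\omega\dot E+\zeta\omega^2E, \tag{1b}$$

$$\dot q=\gamma\,[\kappa(V-\cos\delta)-q]. \tag{1c}$$

Here $\delta$ is the PLL angle relative to the grid and $x$ is the PLL integrator state. The other variables are $i=X_gi_d$, $q=-X_gi_q$, $P=X_gP_{\rm in}$ and $E=X_gC_{\rm dc}(v_{\rm dc}^2-V_{\rm dc,ref}^2)/(2\omega_s)$. In the notation of [8], the parameters are:

- PLL: $a=\omega_{\rm pll}$, $\beta=k_{\rm i,pll}/k_{\rm p,pll}$ and $\ell=1/\omega_s$.
- DVC: $\omega=\omega_{\rm dvc}$ and $\zeta=\zeta_{\rm dvc}$, with $\zeta=1/4$ for critical damping.
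- TVC: $\gamma=(1+k_vX_g)\omega_{\rm tvc}$, $\kappa=k_vX_g/(1+k_vX_g)$ and $V=V_{\rm t,ref}$.

It is assumed throughout that

$$a,\omega,\gamma,\zeta>0,\quad 0\le\kappa<1,\quad V\ge0.8,\quad 0\le\beta\le a/10,\quad 0\le a\ell\le1/2. \tag{2}$$

This covers the settings of [8], where $V=0.81$, $\beta=1/4$, and the PLL bandwidth lies between 0.4 and 20 Hz on a 50 Hz grid. The case $\beta=\ell=\kappa=0$ is called the *core model*. It has a proportional PLL, a proportional-integral DVC, a constant line reactance and no TVC.

Equilibria satisfy $h(\delta)=P$, where

$$h(\delta)=\sin\delta\,[(1-\kappa)\cos\delta+\kappa V].$$

On $[0,\pi/2]$ this function is strictly concave, with maximum $P_{\max}$ at some $\delta_*\in[\pi/4,\pi/2)$. Write

$$c=\cos\delta_*,\qquad s=\sin\delta_*,\qquad K=-h''(\delta_*)/2,\qquad \mu=P_{\max}-P>0.$$

For small $\mu$, there are two equilibrium angles $\delta_s<\delta_*<\delta_u$. They correspond to the stable and unstable equilibrium points (SEP and UEP) of the reduced models. The *static margins* are $\mu$ and $\delta_u-\delta_s=(2+o(1))\sqrt{\mu/K}$.

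Both disturbances produce an initial state of the form

$$(\delta,x,i,E,q)(0)=(\theta+\varphi,\ 0,\ \sin\theta,\ 0,\ \kappa(V-\cos\theta)). \tag{3}$$

A *phase jump* of size $\varphi\ge0$ has $\theta=\delta_s$. A *power step* of size $\Delta\in[0,P]$ has $\varphi=0$ and $h(\theta)=P-\Delta$, with $\theta\in[0,\delta_s]$.

Fix any threshold $\bar\delta\in(\delta_*,\pi/2)$. A disturbance is *ridden through* if the solution exists for all $t\ge0$ in the model's domain $a\ell i<1$ and satisfies $|\delta(t)|\le\bar\delta$. The margins $\varphi_{\max}$ and $\Delta_{\max}$ are the suprema of the sizes up to which every phase jump, respectively every power step, is ridden through.

### B. Test-function method

The power balance (1b) is multiplied by a positive function of time and integrated. The controllers are moved onto that function by the Laplace transform, and the curvature of $h$ then eliminates the unknown trajectory. The idea comes from blow-up proofs for partial differential equations [9], [10], and is related to time-domain integral constraints in linear control [11].

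For $\lambda>0$, the DVC, PLL and TVC enter through

$$D=\frac{\lambda^2}{\omega\lambda+\zeta\omega^2},\qquad L=\frac{\lambda^2}{a(\lambda+\beta)}-\ell s\lambda,\qquad T=\frac{\lambda}{\lambda+\gamma}.$$

Define $M=c(D+L)-\kappa s^2T$ and $R=\lambda\,dM/d\lambda-M$. Differentiation gives

$$R=cR_D+cR_L+\kappa s^2T^2,\qquad R_D=\frac{\zeta\lambda^2}{(\lambda+\zeta\omega)^2},\qquad R_L=\frac{\beta\lambda^2}{a(\lambda+\beta)^2}. \tag{4}$$

All three loops contribute to $R$ with the same sign, so none can be tuned to cancel another. Finally, put

$$A=\delta_*-\theta,\qquad \eta=D+\frac\lambda a+\frac\lambda\gamma,\qquad \Xi=\eta(D^2+A^2)+\frac\lambda a\varphi^2,$$

omitting $\lambda/\gamma$ when $\kappa=0$.

**Lemma 1.** *There are $\eta_0,C>0$, depending only on $\kappa,V,\bar\delta$, with the following property. If (3) is ridden through, then for every $\lambda>0$ with $\eta\le\eta_0$,*

$$cL\varphi-AM\le\mu+\frac{3M^2}{8K}+C\,\Xi. \tag{5}$$

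*If also $\varphi=0$, then*

$$A(4R-M)\le5\mu+\frac{3}{8K}\left(2.4M^2+2.8MR+5.4R^2\right)+C\,\Xi. \tag{6}$$

The proof is in Appendix A. It does not assume that the trajectory stays near equilibrium or varies slowly.

## III. Control Loops Analysis Based on the Proposed Method

### A. Arbitrary bandwidth sequence

**Theorem 1.** *Fix $\kappa,V,\bar\delta$. There is $\mu_0>0$ such that, for all parameters satisfying (2) and all*

$$0<\mu\le\mu_0\min\{1,\zeta^2\},$$

*model (1) fails to ride through at least one of the following:*

- *the phase jump $\varphi=10(\delta_u-\delta_s)$;*
- *the power step $\Delta=10\mu$.*

The constant $\mu_0$ is independent of all three bandwidths. The theorem therefore also applies when they are retuned for each operating point.

*Proof.* Let $o(1)$ refer to $\mu/\min\{1,\zeta^2\}\to0$, uniformly in the gains. Put $\varepsilon=\sqrt{\mu/K}$ and $b=\sqrt{\mu K}$, so that $\varepsilon b=b^2/K=\mu$. The phase jump has $A=(1+o(1))\varepsilon$ and $\varphi=(20+o(1))\varepsilon$. The power step has $A=(\sqrt{11}+o(1))\varepsilon$. Suppose both are ridden through.

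*1) Choice of $\lambda$.* The point $(M,R)$ tends to $(0,0)$ as $\lambda\to0$, while $cR_D\to c\zeta>b$ as $\lambda\to\infty$. Hence there is a first $\lambda>0$ at which

$$M=8b/7,\qquad M=-b/2,\qquad\text{or}\qquad R=b.$$

At this value, $-b/2\le M\le8b/7$ and $R\le b$.

*2) The error is negligible.* By (4), $\lambda^2/(\lambda+\zeta\omega)^2\le b/(c\zeta)=o(1)$. Therefore

$$cD=cR_D\left(1+\frac{\lambda}{\zeta\omega}\right)\le(1+o(1))\,b.$$

If $\kappa>0$, then (4) also gives $T=o(1)$, and so $\lambda/\gamma=o(1)$. It follows that $cL=M-cD+\kappa s^2T=o(1)$.

If $\lambda\ge3\beta$, then (2) gives $L\ge\lambda/(4a)$. If $\lambda<3\beta$, then $R_L\ge\lambda^2/(16a\beta)\ge\frac58(\lambda/a)^2$. In either case $\lambda/a=o(1)$. Thus $\eta=o(1)$ and $\Xi=o(\mu)$ for both disturbances.

*3) Each case is contradictory.* If $M=8b/7$, then $cL\ge M-cD\ge(1/7-o(1))b$. Applying (5) to the phase jump and dividing by $\mu$ gives

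$$\frac{20}{7}-\frac87\le1+\frac{24}{49}+o(1),$$

which is false.

If $M=-b/2$, applying (5) to the power step gives $\sqrt{11}/2\le1+3/32+o(1)$, which is false.

If $R=b$, apply (6) to the power step and divide by $\mu$. The left side is at least $20\sqrt{11}/7-o(1)>9.47-o(1)$. The quadratic on the right is convex in $M$, and its maximum on $[-b/2,8b/7]$ is at $8b/7$. The right side is therefore at most $9.41+o(1)$, again a contradiction. ∎

### B. Stability margins versus bandwidth ratio

Let $\rho=\omega_{\rm pll}/\omega_{\rm dvc}$. The symbols $\asymp$, $\lesssim$ and $\gtrsim$ denote equality and inequalities up to positive factors that depend only on $\bar\delta$.

**Theorem 2.** *Consider the core model with $\zeta=1/4$. There is $\mu_1>0$, depending only on $\bar\delta$, such that for all $\mu\le\mu_1$ and all $\rho>0$,*

$$\varphi_{\max}\asymp\min\{1,\ \mu^{1/2}+\rho\mu^{3/4}\},\qquad \Delta_{\max}\asymp\min\{1,\ \mu+\rho^{-4}\}. \tag{7}$$

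*The lower bounds hold even if convergence to the SEP is required.*

*Proof.* The lower bounds are proved in Appendix B. For the upper bounds, rescale time so that $\omega=1$. Then $L=\lambda/\rho$ and $D\le4\lambda^2$.

For a phase jump, take $\lambda=\min\{\mu^{1/4},\rho\mu^{1/2}\}$. The quantities $D,L,M,A,\eta$ are all $O(\mu^{1/2})$, so (5) gives

$$L\varphi\,(c-C\varphi)\le C'\mu.$$

No jump with $2C'\mu/(cL)<\varphi\le c/(2C)$ is ridden through. Since $\mu/L=\max\{\rho\mu^{3/4},\mu^{1/2}\}$, this proves the bound when that interval is nonempty. Otherwise $\mu/L\gtrsim1$, and the bound is trivial.

For a power step, take $\lambda=\max\{\mu^{1/4},1/\rho\}$. The bound is trivial unless $\lambda$ is small. For small $\lambda$, one has $L\le\lambda^2$ and $3\lambda^2\le R_D\le4\lambda^2$, so $4R-M\ge7c\lambda^2$. Then (6) gives

$$7cA\le C''(\lambda^2+A^2).$$

This fails at $A=C_1\lambda^2$ for a large constant $C_1$ and all sufficiently small $\lambda$. The corresponding step is $\Delta=\sin^2A-\mu\lesssim\lambda^4$. ∎

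Table I displays (7). As $\rho$ increases, the power margin falls to its lowest order before the order of the phase-jump margin starts to improve.

**Table I. Orders of the margins in the core model with $\zeta=1/4$**

| Bandwidth ratio | $\varphi_{\max}$ | $\Delta_{\max}$ |
|---|---|---|
| $\rho\le1$ | $\mu^{1/2}$ | $1$ |
| $1\le\rho\le\mu^{-1/4}$ | $\mu^{1/2}$ | $\rho^{-4}$ |
| $\mu^{-1/4}\le\rho\le\mu^{-3/4}$ | $\rho\mu^{3/4}$ | $\mu$ |
| $\rho\ge\mu^{-3/4}$ | $1$ | $\mu$ |

Appendix B also shows that $\Delta_{\max}\ge(3-o(1))\mu$ for $\rho\ge1$. Together with the last row of the table, this shows that the factor 10 in Theorem 1 cannot be replaced by a number below 3.

### C. Impact of the DVC integral gain

**Theorem 3.** *Consider the core model with $0<\mu\le1/4$ and $0<\zeta\le\sqrt{\mu/2}$. For every $\rho>0$,*

$$\Delta_{\max}\ge\min\{\mu^2/\zeta^2,\ 1/2\}-\mu.$$

*If also $\rho\ge250/\sqrt\mu$, then $\varphi_{\max}=\bar\delta-\delta_s$, its largest possible value. The corresponding trajectories converge to the SEP.*

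The proof is in Appendix B. For small $\mu$, the choice $\zeta=\sqrt\mu/4$ and $\rho\ge250/\sqrt\mu$ rides through both disturbances of Theorem 1. The condition $\mu\le\mu_0\zeta^2$ there is thus necessary up to its constant.

With $\zeta\le\sqrt2\,\mu$ and the same $\rho$, both margins take their largest possible values. The cost is a DVC integral time $1/(\zeta\omega)$ of order at least $1/(\mu\omega)$.

## IV. Analysis Under Various Faults

The constants $\mu_0$ and $\mu_1$ have not been evaluated, so Theorems 1 and 2 make no numerical claim at a particular headroom. The method does give explicit bounds for the core model. These are illustrated at the operating point of [8], where $P=0.47$ and $\mu=0.03$.

### A. Phase jump fault

A phase jump leaves the DVC states at their SEP values. The fast-PLL reduction therefore predicts recovery from every jump up to $\bar\delta-\delta_s$, at any headroom. By Theorem 2, the actual margin at a fixed ratio is of order $\sqrt\mu$. No fixed separation, including 7–8, validates the prediction uniformly in the loading: a ratio $\rho\gtrsim\mu^{-3/4}$ is necessary.

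At any headroom, identity (A2) with $\psi=\lambda\exp(-\lambda t)$ gives, after integration by parts, the following necessary condition for ride-through. With $\delta_0=\delta_s+\varphi$,

$$P+D\sin\delta_s+L\sin\delta_0+DL\delta_0\le\max_{|\delta|\le\pi/2}\{h(\delta)+(D+L)\sin\delta+DL\delta\}. \tag{8}$$

Take $\zeta=1/4$, $\varphi=48^\circ$ and $\lambda=0.22a$. Then $L=0.22$, and $\rho\le1.9$ implies $0<D<0.262$. The left and right sides of (8) are 0.688 and 0.661 at $D=0$, and 0.922 and 0.920 at $D=0.262$.

The right side minus the left is convex in $D$, so (8) fails throughout this range. The jump therefore requires $\rho>1.9$. For comparison, the experiment in [8] survives it at $\rho=2.5$.

### B. Input power variation

In [8], a step from 0.45 pu to 1 pu causes instability at $\rho=6$, and stability is restored by slowing the PLL. Theorem 3 gives an alternative for the core model. With $\zeta\le0.042$, every step up to 1 pu, including one from zero power, is ridden through at every PLL bandwidth.

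## V. Conclusions

This paper bounds what bandwidth tuning can achieve for a GFL inverter near its power limit. Under (2), with fixed $\zeta$ and small headroom, no choice of PLL, DVC and TVC bandwidths raises both ride-through margins above ten times their static values. For the core model with $\zeta=1/4$, the dependence of both margins on the bandwidth ratio is determined up to constants. In that model, the obstruction disappears once $\zeta$ falls below a constant multiple of $\sqrt\mu$. The DVC integral gain should therefore be treated as a design variable separate from the bandwidths. Limiters, line losses and inner-loop dynamics lie outside the model analyzed here.

## Appendix A. Derivation of the Test-Function Inequalities

Let $u=\delta-\delta_*$, $H=P_{\max}-h(\delta)$, $e=i-\sin\delta$ and $\langle f\rangle=\int_0^\infty f\,dt$. Constants in $O(\cdot)$ depend only on $\kappa,V,\bar\delta$.

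### A. Static estimates

Three facts are needed:

$$K\ge0.37,\qquad H\ge\tfrac23Ku^2\ \text{ on }[0,\pi/2],\qquad P_{\max}\ge0.268+\kappa/2. \tag{A1}$$

The equation $h'(\delta_*)=0$ gives $\kappa V=(1-\kappa)(1-2c^2)/c$. Since $c^2\le1/2$, it follows that

$$2K=(1-\kappa)s(1+2c^2)/c\ge(1-\kappa)/c.$$

Also,

$$0.8\le0.8(1-\kappa)+\kappa V=\frac{1-\kappa}{c}(1+0.8c-2c^2)\le1.08\,\frac{1-\kappa}{c}.$$

This proves the first fact. For the second, $-h''$ is nonnegative and concave on $[0,\pi/2]$. Hence $-h''(\delta_*+\tau u)\ge2K(1-\tau)$ for $\tau\in[0,1]$, and Taylor's formula applies. The third follows by evaluating $h$ at $(\sin\delta,\cos\delta)=(0.96,0.28)$.

### B. Weighted power balance

Introduce filtered variables by

$$\dot w=\beta(\delta-w),\quad w(0)=\delta(0),\qquad \dot y=\gamma(\cos\delta-y),\quad y(0)=\cos\theta.$$

With $p=\delta-w$, one has $x=\beta p$ and $q=\kappa(V-y)$. Ride-through implies $|p|\le\pi$ and $0\le y\le1$. Equation (1a) can be written in either of the forms

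$$(1-a\ell i)\dot\delta=ae+x,\qquad e=\bar e-\ell e\dot\delta,\qquad\text{where }\ \bar e=\frac{\dot\delta-\dot w}{a}-\ell\dot\delta\sin\delta.$$

All integrals below converge, because the states and $\int_0^t|\dot\delta|$ grow at most polynomially. To see this, use $i=\sin\theta+\omega E+\zeta\omega^2\int_0^tE$.

- If $\ell=0$, integrating $e\cos\delta=(\dot\delta-x)\cos\delta/a$ shows that $E$ grows at most linearly.
- If $\ell>0$, then $i$ is bounded above. So $\dot E$ is bounded below, and $i$ has a quadratic lower bound. Moreover, $\dot\delta$ is bounded below while $\delta$ is bounded.

For $n\in\{0,4\}$, take $\psi(t)=\lambda(1+n\lambda t)\exp(-\lambda t)$. For a function $F(\lambda)$, define

$$F[\psi](t)=\lambda\{(1+n\lambda t)F-n\lambda F'\}\exp(-\lambda t).$$

If two Laplace transforms satisfy $\hat f_1=F\hat f_2$, then applying $\lambda(1-n\lambda\,d/d\lambda)$ gives $\langle\psi f_1\rangle=\langle F[\psi]f_2\rangle$. By (1) and (3), this holds for the following triples $(f_1,F,f_2)$:

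$$(\dot E,\ D,\ i-\sin\theta),\qquad\left(\tfrac{\dot\delta-\dot w}{a}-\ell s\dot\delta,\ L,\ \delta-\delta(0)\right),\qquad(\cos\delta-y,\ T,\ \cos\delta-\cos\theta).$$

Put $\chi=D[\psi]$. Since $\dot E=H-\mu-e\cos\delta-\kappa(\cos\delta-y)\sin\delta$, the first triple gives

$$\langle\psi(H-\mu)\rangle=\langle\chi(\sin\delta-\sin\theta)\rangle+\langle(\psi\cos\delta+\chi)e\rangle+\kappa\langle\psi(\cos\delta-y)\sin\delta\rangle. \tag{A2}$$

If $0\le\lambda F'\le3F$, then $|F[\psi]|\le11F\psi$. Applying this termwise gives

$$\dot\psi=O(\lambda)\psi,\quad\chi=O(D)\psi,\quad\dot\chi=O(\lambda D)\psi,\quad T[\psi]=O(\lambda/\gamma)\psi,\quad M[\psi]=O(\eta)\psi.$$

Let $\tilde w=w-\delta_*$. Jensen's inequality for the two filters, together with $\psi(t)\le2\psi(t')$ for $t\ge t'$, yields

$$\langle\psi\tilde w^2\rangle\le5u(0)^2+2\langle\psi u^2\rangle,\qquad\langle\psi(y-c)^2\rangle\le5A^2+2\langle\psi u^2\rangle.$$

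Write $\mathcal E$ for any quantity that is $O(\Xi+\eta\langle\psi u^2\rangle)$. Since $u(0)=\varphi-A$, integration by parts gives

$$\frac{\langle\psi\dot f\rangle}{a}=\mathcal E\ \text{ if }f=O(u^2+\tilde w^2),\qquad\frac{\kappa\langle\psi\dot f\rangle}{\gamma}=\mathcal E\ \text{ if }f=O((y-c)^2). \tag{A3}$$

### C. Contributions of the three loops

*1) DVC.* Since $\sin\delta-\sin\theta=c(u+A)+O(u^2+A^2)$, the first term on the right of (A2) equals $c\langle D[\psi](u+A)\rangle+\mathcal E$.

*2) PLL.* If $e\dot\delta<0$, then $a|e|<|x|\le\pi a/10$. Hence $i<1.32$ and $1-a\ell i>1/3$. Using $-e(ae+x)\le x^2/(4a)$ and $\ell\beta\le1/20$, one obtains at all times

$$-\ell e\dot\delta\le\frac{3}{80}\frac\beta a p^2.$$

For small $\eta$, one has $0\le\psi\cos\delta+\chi\le\frac{16}{15}\psi$, because $\cos\delta\ge\cos\bar\delta>0$. The second term of (A2) is thus at most

$$\langle\chi\bar e\rangle+\langle\psi\bar e\cos\delta\rangle+0.04\,\frac\beta a\langle\psi p^2\rangle.$$

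Here $\bar e=\dot f/a$, with $f(0)=0$ and $f=O(|u|+|\tilde w|+|u(0)|)$. Therefore $\langle\chi\bar e\rangle=O(\lambda D/a)\langle\psi|f|\rangle=\mathcal E$. Next,

$$\bar e\cos\delta=c\left(\frac{\dot\delta-\dot w}{a}-\ell s\dot\delta\right)+\frac{\dot f_0}{a}+\frac\beta a\,p\,(c-\cos\delta),$$

where

$$f_0=\int_{\delta_*}^{\delta}[\cos\tau-c-a\ell(\sin\tau\cos\tau-sc)]\,d\tau=O(u^2).$$

By (A3), the $f_0$ term contributes $\mathcal E$. So does $\frac\beta a p(u-p)=\frac1{2a}\frac{d}{dt}\tilde w^2$, which may therefore be added. Completing the square gives

$$\frac\beta a\left[p(u+c-\cos\delta)-0.96p^2\right]\le\frac{(u+c-\cos\delta)^2}{38}=:J_1.$$

The second term of (A2) is consequently at most $c\langle L[\psi](u+A-\varphi)\rangle+\langle\psi J_1\rangle+\mathcal E$.

*3) TVC.* This step uses monotonicity, in the spirit of [12]. With $\sigma=\sqrt{1-y^2}$,

$$(\cos\delta-y)\sin\delta=(\cos\delta-y)(\sin\delta-\sigma)+\frac{\dot y}{\gamma}(\sigma-s)+s(\cos\delta-y).$$

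The first product is positive only if $\delta<0$ and $y>\cos\delta$. In that case $\sigma=\tau|\sin\delta|$ with $0\le\tau<1$, and $y-\cos\delta\le|\sin\delta|\sqrt{1-\tau^2}$. The product is then at most $(1+\tau)\sqrt{1-\tau^2}\sin^2\delta\le1.3\sin^2\delta$.

The middle term contributes $\mathcal E$ by (A3), since $|\sigma-s|\le2|y-c|/s$. For the last term, use the third triple and $\cos\delta-\cos\theta=-s(u+A)+O(u^2+A^2)$.

Define $J_2=1.3\kappa\sin^2\delta$ for $\delta<0$, and $J_2=0$ otherwise. The third term of (A2) is at most $-\kappa s^2\langle T[\psi](u+A)\rangle+\langle\psi J_2\rangle+\mathcal E$.

### D. Elimination of the trajectory

With $H_1=H-J_1-J_2$, the three estimates give

$$c\varphi\langle L[\psi]\rangle-A\langle M[\psi]\rangle\le(1+n)\mu+\langle M[\psi]u-\psi H_1\rangle+\mathcal E. \tag{A4}$$

The function $H_1$ is continuous, and positive on $[-\pi/2,\pi/2]\setminus\{\delta_*\}$. For $\delta\ge0$, this follows from (A1) and $J_1\le2u^2/19$. For $\delta<0$, (A1) gives

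$$H-J_2\ge P_{\max}+\kappa(0.8|\sin\delta|-1.3\sin^2\delta)\ge0.268.$$

Meanwhile $J_1\le\pi^2/38<0.26$, because $\delta-\cos\delta$ increases from $-\pi/2$ to $\pi/2$ on the whole interval.

At $\delta_*$, one has $\liminf H_1/u^2\ge K-2/19>2K/3$. Therefore, for small $\eta$ and any $\tau=O(\eta)$,

$$\tau u-H_1+O(\eta)u^2\le\frac{3\tau^2}{8K}.$$

Near $u=0$ this follows by completing a square, and elsewhere the left side is negative. Taking $\tau=M[\psi]/\psi$ bounds the last two terms of (A4) by $\frac{3}{8K}\langle M[\psi]^2/\psi\rangle+C\,\Xi$.

For $n=0$, the result is (5). For $n=4$, one has $\langle M[\psi]\rangle=M-4R$ and

$$\langle M[\psi]^2/\psi\rangle=5M^2-8M(M+R)+I\,(M+R)^2,$$

where

$$I=\int_0^\infty\frac{16\exp(-\tau)}{1+4\tau}\,d\tau=4\exp(\tfrac14)\,\mathrm E_1(\tfrac14)=5.363\ldots<5.4$$

and $\mathrm E_1$ is the exponential integral. This gives (6) and proves Lemma 1. ∎

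## Appendix B. Stability Analysis of the Core Model

Set $\omega=1$, $g=P-h(\delta)$ and $\varepsilon_0=\pi/4-\delta_s$, so that $\mu=\sin^2\varepsilon_0$. The model becomes

$$\dot\delta=\rho e,\qquad\dot E=g-e\cos\delta,\qquad\dot e=g-(1+\rho)e\cos\delta+\zeta E.$$

Derivatives of norms are upper right derivatives. The comparison lemma, Barbalat's lemma and LaSalle's principle are used in their standard forms [13].

### A. Energy function and boundary layer

Define $G(\delta)=-\int_{\delta_s}^{\delta}g(\tau)\cos\tau\,d\tau$ and

$$W=\tfrac12\zeta E^2+(1+2/\rho)G-ge+\tfrac12e^2\cos\delta.$$

Direct differentiation gives

$$\dot W=-g^2-e^2\cos^2\delta-\tfrac12\rho e^2\sin\delta\,(\sin\delta+i). \tag{B1}$$

**Lemma 2.** *(a) A bounded solution that stays in $\{0\le\delta\le\pi/4,\ i\ge0\}$ converges to the SEP.*

*(b) For $\rho\ge1$ and small $\mu$, the set $S=\{\pi/6<\delta<\delta_u,\ W<(1+2/\rho)G(\delta_u)\}$ is forward invariant and lies in the ROA of the SEP.*

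*Proof.* In (a), $\dot W\le0$, with equality only at $\delta=\delta_s$ and $e=0$. Invariance then forces $E=0$, so LaSalle's principle applies.

For (b), let $\hat G=G-g^2/(2\cos\delta)$. Its derivative is $-g(P+h)\sin\delta/(2\cos^2\delta)$, so $\hat G\ge0$ on $[\pi/6,\delta_u]$. As $\mu\to0$, the value $\hat G(\pi/6)$ stays bounded away from zero, while $\hat G(\delta_u)=G(\delta_u)\to0$. Completing a square gives

$$W\ge(1+2/\rho)\hat G+\tfrac12\dot E^2+\tfrac12\zeta E^2.$$

Thus $S$ is bounded, and $i\cos\delta=P-\dot E>0$ on $S$ for small $\mu$. By (B1), $W$ does not increase, so $\delta$ cannot approach either endpoint. LaSalle's principle applies again. ∎

Taylor expansion gives, uniformly for bounded $U$,

$$G(\pi/4+U\varepsilon_0)=\frac{\varepsilon_0^3}{\sqrt2}\left(\frac23+U-\frac{U^3}{3}+o(1)\right).$$

In particular, $G(\delta_u)\asymp\mu^{3/2}$. A power step starts at $W=(1+2/\rho)G(\theta)$, and the cubic takes the same value at $U=-2$ and $U=1$. Lemma 2(b) therefore gives

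$$\Delta_{\max}\ge(3-o(1))\mu\qquad\text{uniformly for }\rho\ge1. \tag{B2}$$

**Lemma 3.** *Let $\zeta\le1$ and $\rho\ge51$. After a phase jump $\varphi\le\bar\delta-\delta_s$, one has $|\delta-\delta_s|\le\varphi$ on $[0,1/8]$. At $t=1/8$,*

$$|\delta-\delta_s|\le60\varphi/\rho,\qquad|i-\sin\delta_s|+|E|\le17\varphi/\rho.$$

*Proof.* Denote these two left sides by $d$ and $r$. While $|\delta|\le\pi/2$, concavity shows that the mean of the cosine between $\delta_s$ and $\delta$ is at least $\frac12\cos\delta_s>1/3$. Also, $|\dot E|\le|i-\sin\delta_s|+d$. Hence

$$\dot d\le\rho(r-d/3),\qquad\dot r\le2r+2d.$$

The derivative of $r+6d/\rho$ is at most $8r$, so $r\le6\exp(1)\varphi/\rho\le17\varphi/\rho$ on $[0,1/8]$. It follows that

$$d\le\varphi\exp(-\rho t/3)+\frac{51\varphi}{\rho}\,(1-\exp(-\rho t/3))\le\varphi.$$

Finally, $\exp(-\rho/24)<9/\rho$. ∎

### B. Lower bounds in Theorem 2

Let $\zeta=1/4$, $\nu=1+\rho$, $\alpha=1/(4\nu)$ and $m=\min\{\pi,\alpha/(20\rho)\}$.

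*1) Bandwidth range $m<8\varepsilon_0$.* For small $\mu$, this implies $\rho\gtrsim\mu^{-1/4}$ and $\rho\ge51$. The required power-step bound is then (B2).

After a phase jump, Lemma 3 gives $W=O(\varphi^2/\rho^2)$ at $t=1/8$. The state lies in $S$ if $\varphi\le\min\{\bar\delta-\delta_s,\ c_1\rho\mu^{3/4}\}$ for a small constant $c_1$. Lemma 2(b) gives the required phase-jump bound.

*2) Bandwidth range $m\ge8\varepsilon_0$.* Here $\rho\lesssim\mu^{-1/4}$. Put

$$z=e-\nu E,\qquad N=\sqrt{e^2+z^2},\qquad Y=\sin\delta-\sin\delta_s+\rho E.$$

Then

$$\dot e=-(\nu\cos\delta-\alpha)e-\alpha z+g,\qquad\dot z=\alpha(e-z)-\rho g,\qquad\dot Y=\rho g.$$

While $\pi/4-m/2\le\delta\le\pi/4$, one has $|g|\le m|\delta-\delta_s|$ and

$$\dot N\le-\alpha N+\nu|g|,\qquad\frac{d|e|}{dt}\le-0.45\nu|e|+\alpha N+|g|,\qquad|E|\le\frac{\sqrt2N}{\nu}. \tag{B3}$$

*Power step.* Let $\pi/4-m/4\le\theta<\delta_s$, $d=\delta_s-\delta$ and $d_0=d(0)$. Consider the maximal interval on which $0<d<2d_0$ and $|e|<10md$. There (B3) holds, $0\le g\le md$, and $\dot d\ge-\alpha d/2$. In particular, $d$ cannot vanish in finite time.

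Since $N(0)=0$, the inequality

$$\frac{d}{dt}\frac Nd\le-\frac\alpha2\frac Nd+\nu m$$

gives $N\le2\nu md/\alpha$. In turn,

$$\frac{d}{dt}\frac{|e|}{d}\le-0.325\nu\frac{|e|}{d}+3\nu m$$

gives $|e|\le9.3md$. Because $Y$ is nondecreasing, $\sin\theta-\sin\delta\le\rho|E|\le\sqrt2d/10$. Together with $\cos\delta\ge1/\sqrt2$, this gives $d\le1.25d_0$.

The maximal interval is therefore $[0,\infty)$. As $Y$ is bounded, $g$ is integrable. Barbalat's lemma gives $d\to0$, and hence $N\to0$. Consequently,

$$\Delta_{\max}\ge\sin^2(m/4)-\sin^2(m/8)\gtrsim m^2\gtrsim\min\{1,\mu+\rho^{-4}\}.$$

*Phase jump.* Let $\varphi\le\varepsilon_0/8$. While $|\delta-\delta_s|<\varepsilon_0$, (B3) gives

$$N\le\sqrt2\varphi+\nu m\varepsilon_0/\alpha,\qquad\rho|E|\le B:=2\varphi+\sqrt2\varepsilon_0/20.$$

Initially $|Y|\le B$. Whenever $|Y|>B$, the signs of $Y$ and $\dot Y=\rho g$ are opposite. Hence $|Y|\le B$ throughout, and

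$$|\delta-\delta_s|\le2\sqrt2B<0.91\varepsilon_0.$$

The estimates thus hold for all time. Since $\nu^2m$ is bounded uniformly in $\rho$, one has $N=O(\varepsilon_0)$, so $i>0$ for small $\mu$. Lemma 2(a) gives convergence, and $\varphi_{\max}\ge\varepsilon_0/8$. This completes the proof of Theorem 2. ∎

### C. Proof of Theorem 3

Let $r=\min\{\mu/\zeta,1/\sqrt2\}$, so that $r^2\ge2\mu$. Define $\delta_-\ge0$ by $\sin(\pi/4-\delta_-)=r$. Then $h(\delta_-)=1/2-r^2\le P-\mu$ and $1/\sqrt2-\sin\delta_-\le r$.

With $\xi=i-E$, the model reads

$$\dot\delta=\rho(i-\sin\delta),\qquad\frac{di}{dt}=P-i\cos\delta+\zeta(i-\xi),\qquad\dot\xi=\zeta(i-\xi).$$

Consider the box defined by $\delta\in[\delta_-,\pi/4]$ and $i,\xi\in[\sin\delta_-,1/\sqrt2]$. Inside it, $\zeta|i-\xi|\le\mu$. On the upper $i$-face, $P-i\cos\delta\le-\mu$, and on the lower $i$-face, $P-i\cos\delta\ge\mu$. The vector field is also inward or tangent on the other four faces.

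The box is therefore forward invariant, and by Lemma 2(a) it lies in the ROA. It contains the initial state of every power step $\Delta\le r^2-\mu$.

The SEP is at distance at least $(\sqrt2-1)\sqrt\mu$ from the $\delta$-faces, and at least $0.29\sqrt\mu$ from the others. Let $\rho\ge250/\sqrt\mu$ and $\varphi\le\bar\delta-\delta_s<\pi/2$. At $t=1/8$, Lemma 3 bounds the corresponding deviations by $0.38\sqrt\mu$ and $0.11\sqrt\mu$. The trajectory thus enters the box without leaving $|\delta|\le\bar\delta$. ∎

## References

[1] Y. Gu and T. C. Green, "Power system stability with a high penetration of inverter-based resources," *Proc. IEEE*, vol. 111, no. 7, 2023.

[2] H. Wu and X. Wang, "Design-oriented transient stability analysis of PLL-synchronized voltage-source converters," *IEEE Trans. Power Electron.*, vol. 35, no. 4, pp. 3573–3589, 2020.

[3] Y. Zhang, C. Zhang, and X. Cai, "Large-signal grid-synchronization stability analysis of PLL-based VSCs using Lyapunov's direct method," arXiv:2105.10957, 2021.

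[4] G. Wu *et al.*, "Impact of non-minimum-phase zeros on the weak-grid-tied VSC," *IEEE Trans. Sustain. Energy*, vol. 12, no. 2, 2021.

[5] X. Peng, Z. Sun, Z. Li, and F. Liu, "Performance limits and tradeoffs of power systems synchronization recovery in complex-frequency representation," arXiv:2610.02719, 2026.

[6] I. Subotić, D. Groß, M. Colombino, and F. Dörfler, "A Lyapunov framework for nested dynamical systems on multiple time scales with application to converter-based power systems," arXiv:1911.08945, 2019.

[7] C. Yuan, J. D. Watson, and N. R. Watson, "Impact of reduced-order modelling on sum-of-squares region-of-attraction certification for grid-forming and grid-following converters," arXiv:2611.13497, 2026.

[8] Y. Zhang, Y. Gu, Y. Zhu, Y. Li, H.-D. Chiang, and T. C. Green, "Consideration of control-loop interaction in transient stability of grid-following inverters using bandwidth separation method," arXiv:2605.05932, 2026.

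[9] S. Kaplan, "On the growth of solutions of quasi-linear parabolic equations," *Comm. Pure Appl. Math.*, vol. 16, pp. 305–330, 1963.

[10] E. Mitidieri and S. I. Pohozaev, "A priori estimates and blow-up of solutions to nonlinear partial differential equations and inequalities," *Proc. Steklov Inst. Math.*, vol. 234, 2001.

[11] R. H. Middleton, "Trade-offs in linear control system design," *Automatica*, vol. 27, no. 2, pp. 281–292, 1991.

[12] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, no. 1, pp. 89–108, 1968.

[13] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002, Lemmas 3.4 and 8.2 and Theorem 4.4.
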